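# A Short Convergence Proof for the Decentralized Linearized Bregman Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yuan, Ling, Yin, and Ribeiro proved that their decentralized linearized Bregman algorithm approaches a neighborhood of the solution at a linear rate. Their theorem assumes consistent measurements, a fixed stepsize, bounded residuals, and a doubly stochastic weight matrix that contracts disagreement. We give a short, self-contained proof with the same constants, taking the spectral parameter to be the second largest singular value of the weight matrix (for symmetric weights, the second largest eigenvalue modulus). The deepest ingredient, restricted strong convexity of the dual objective, is quoted in the original paper. Here it is proved, with its explicit constant, by one induction that uses only linear dependence and convex combinations.**

***Index Terms*—Basis pursuit, linearized Bregman, decentralized computation, restricted strong convexity, error bound**

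## I. Introduction

Suppose that $n$ networked agents observe a common sparse signal in $\mathbb{R}^p$. Agent $i$ knows only its own sensing matrix $A_i\in\mathbb{R}^{q_i\times p}$ and its own measurements $b_i\in\mathbb{R}^{q_i}$. Stack these as $A=[A_1;\ldots;A_n]\in\mathbb{R}^{q\times p}$ and $b=[b_1;\ldots;b_n]\in\mathbb{R}^q$. The agents seek the unique solution $x^*$ of

$$\min_x\ \|x\|_1+\frac{1}{2\alpha}\|x\|^2\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $\alpha>0$. For large enough $\alpha$, this $x^*$ also solves basis pursuit [1].

Yuan, Ling, Yin, and Ribeiro [2] designed a decentralized algorithm for (1) and bounded its dual and primal errors [2, Theorem 1]. Their proof has two layers. The outer layer treats the algorithm as an inexact gradient method on the dual of (1). A later analysis of decentralized gradient descent [3] presents this kind of argument in matrix form.

The inner layer is the restricted strong convexity of the dual objective, which both [2] and [3] quote from Lai and Yin [4, Section 4]. The proof in [4] writes down the KKT conditions for the projection onto the dual solution set, sorts the coordinates into several classes, and bounds a sign-constrained eigenvalue problem in a separate lemma.

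Later work obtains such properties from general error bounds. Schöpfer [5] proves restricted strong convexity on level sets from calmness and linear regularity (see also [6]). Necoara, Nesterov, and Glineur [7] derive related conditions from Hoffman's bound [8]. On these routes the polyhedral difficulty lies in the quoted bound. That bound, with its constant expressed through linearly independent subsystems, is usually proved by dualizing the projection problem and then reducing the support of the multiplier; see [9], [10], [11] for such formulas.

This paper proves both layers directly, and the main simplification is in the inner one. We never analyze the projection. Instead we show that a ball of the right radius contains some dual solution. If the constraints defining the solution set are independent, we solve a linear system. If they are dependent, we average points that each satisfy all constraints but one. No KKT system for the projection, active set, Farkas lemma, or eigenvalue problem appears. The only result of convex analysis that we quote is the existence of a dual solution, which the statement of the theorem already presupposes.

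The averaging device comes from Radon's proof of Helly's theorem [12]. The statements of our two lemmas are known: Lemma 1 is a form of Hoffman's bound, and Lemma 2 is due to [4], as is the scalar shrinkage estimate used in it. The outer layer keeps the three-step plan of [2], with a consensus estimate in the manner of [3, Lemma 1]. What we contribute is the shorter complete proof.

**Notation** $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The map $\mathrm{Shrink}(t)=t-\mathrm{Proj}_{[-1,1]}(t)$ acts on vectors entry by entry. It is nondecreasing and $1$-Lipschitz, and it moves each real number by at most $1$. The columns of $A$ are $a_1,\ldots,a_p$, and $C_J$ is the matrix with columns $a_\ell$, $\ell\in J$. We put $M=\max_i\|A_i\|$ and $\Pi=\frac1n\mathbf{1}\mathbf{1}^T$.

## II. Background of Linearized Bregman

As in [2], we assume throughout that $Ax=b$ is consistent and $b\neq0$. Hence $A\ne0$ and $x^*\neq0$.

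The Lagrangian $\|x\|_1+\frac1{2\alpha}\|x\|^2-y^T(Ax-b)$ separates over the entries of $x$ and is minimized at

$$\hat x(y)=\alpha\,\mathrm{Shrink}(A^Ty).$$

The dual problem is therefore to minimize the convex function

$$f(y)=\frac\alpha2\|\mathrm{Shrink}(A^Ty)\|^2-b^Ty,\qquad \nabla f(y)=A\hat x(y)-b. \tag{2}$$

Centralized linearized Bregman is gradient descent on $f$ [1].

The set $Y^*$ of minimizers of $f$ is nonempty, because a convex program with a real-valued objective, affine constraints, and a finite optimal value has a Lagrange multiplier [13, Section 28]. By (2), $y\in Y^*$ exactly when $\hat x(y)$ is feasible. A feasible minimizer of the Lagrangian is optimal, so this happens exactly when $\hat x(y)=x^*$. Thus

$$Y^*=\{y:\ a_\ell^Ty\in I_\ell\text{ for }\ell=1,\ldots,p\},\qquad I_\ell=\{t:\ \alpha\,\mathrm{Shrink}(t)=x^*_\ell\}. \tag{3}$$

The set $I_\ell$ is $[-1,1]$ if $x^*_\ell=0$ and is a single point otherwise. We write $\mathrm{Proj}_*$ for the projection onto $Y^*$ and set $d(y)=\|y-\mathrm{Proj}_*(y)\|$.

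## III. Decentralized Linearized Bregman

Fix a stepsize $h>0$ and a doubly stochastic matrix $W=[w_{ij}]$, where $w_{ij}=0$ unless $j$ is $i$ or a neighbor of $i$. In the algorithm of [2], agent $i$ starts from $v_i(0)=0$ and computes

$$x_i(k)=\alpha\,\mathrm{Shrink}(nv_i(k)),\qquad z_i(k)=A_ix_i(k)-b_i, \tag{4a}$$

$$v_i(k+1)=\sum_{j=1}^n w_{ij}\big(v_j(k)-hA_j^Tz_j(k)\big). \tag{4b}$$

The speed of averaging is measured by the second largest singular value of $W$,

$$\beta=\|W-\Pi\|.$$

The weight rules adopted in [2] are symmetric, and for them $\beta$ is the second largest eigenvalue in modulus. This is how we read "second largest" in [2, Theorem 1]. The proof there uses $\beta$ as the decay rate of $W^k-\Pi$, which requires the modulus, and [3, Eq. (5)] makes the convention explicit. Our proof does not need symmetry.

## IV. Convergence Analysis

We begin with two lemmas about the dual problem. Let $\sigma>0$ be the smallest nonzero singular value occurring among the matrices $C_J$. Let $m>0$ be the smallest magnitude of a nonzero entry of $x^*$.

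**Lemma 1** *If $y\in\mathbb{R}^q$ and $r\in\mathbb{R}^p$ satisfy $a_\ell^Ty-r_\ell\in I_\ell$ for every $\ell$, then $d(y)\le\|r\|/\sigma$.*

*Proof:* Let $B$ be the closed ball with center $y$ and radius $\|r\|/\sigma$. We show by induction on $|J|$ that, for each $J\subseteq\{1,\ldots,p\}$, some point of $B$ satisfies the constraints of (3) indexed by $J$. The full index set then gives the lemma. For $J=\emptyset$, take $y$.

If the columns of $C_J$ are independent, the least-norm solution of $C_J^Tw=r_J$ has $\|w\|\le\|r\|/\sigma$. Take $y-w$.

If they are dependent, fix $y^0\in Y^*$. For each $\ell\in J$, induction gives a point $y^\ell\in B$ satisfying the constraints in $J\setminus\{\ell\}$. Since $C_J^T$ has rank less than $|J|$, the $|J|$ vectors $C_J^T(y^\ell-y^0)$ are linearly dependent. Sorting the coefficients of a dependence by sign gives

$$C_J^T\sum_{\ell\in P}c_\ell(y^\ell-y^0)=C_J^T\sum_{\ell\in N}c_\ell(y^\ell-y^0), \tag{5}$$

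where $P,N\subseteq J$ are disjoint and not both empty, and all $c_\ell>0$. After swapping sides and scaling, we may assume $\sum_Pc_\ell=1\ge\sum_Nc_\ell$. Then

$$y'=\sum_{\ell\in P}c_\ell y^\ell\qquad\text{and}\qquad y''=\Big(1-\sum_{\ell\in N}c_\ell\Big)y^0+\sum_{\ell\in N}c_\ell y^\ell$$

are convex combinations. Hence $y'$ lies in $B$ and satisfies the constraints in $J\setminus P$, while $y''$ satisfies those in $P$. By (5), $C_J^Ty'=C_J^Ty''$, so $y'$ satisfies the constraints in $P$ too. ∎

**Lemma 2** *With $\nu=\alpha\sigma^2m/(m+2\alpha)$,*

$$\nabla f(y)^T\big(y-\mathrm{Proj}_*(y)\big)\ge\nu\,d(y)^2\quad\text{for all }y\in\mathbb{R}^q. \tag{6}$$

*Proof:* Put $\theta=m/(m+2\alpha)$, $t=A^Ty$, $t^*=A^T\mathrm{Proj}_*(y)$, and $\Delta=\mathrm{Shrink}(t)-\mathrm{Shrink}(t^*)$. Let $r_\ell=t_\ell-\mathrm{Proj}_{I_\ell}(t_\ell)$. Since $t^*_\ell\in I_\ell$, we have $|t_\ell-t^*_\ell|\ge|r_\ell|$.

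We claim that also $|\Delta_\ell|\ge\theta|r_\ell|$. By symmetry, assume $x^*_\ell\ge0$. If $x^*_\ell=0$ or $t_\ell\ge1$, then $\Delta_\ell=r_\ell$. Otherwise $\mathrm{Shrink}(t_\ell)\le0$ and $\mathrm{Shrink}(t^*_\ell)\ge m/\alpha$, so $|\Delta_\ell|\ge m/\alpha$ and

$$|r_\ell|\le|t_\ell-t^*_\ell|\le|\Delta_\ell|+2\le|\Delta_\ell|/\theta.$$

This proves the claim. Now $\nabla f(y)=\alpha A\Delta$ and Shrink is nondecreasing, so Lemma 1 gives

$$\nabla f(y)^T\big(y-\mathrm{Proj}_*(y)\big)=\alpha\sum_\ell|\Delta_\ell|\,|t_\ell-t^*_\ell|\ge\alpha\theta\|r\|^2\ge\alpha\theta\sigma^2d(y)^2.\qquad∎$$

**Definition** Following [2], let $z(k)=[z_1(k);\ldots;z_n(k)]$, and define the dual iterates by $y(0)=0$ and $y(k+1)=y(k)-hz(k)$. Write $d_k=\|y(k)-\mathrm{Proj}_*(y(k))\|$.

**Theorem 1** ([2, Theorem 1]) *Let $Ax=b$ be consistent with $b\ne0$. Run (4) with a fixed stepsize $h>0$ and a doubly stochastic $W$ such that $\beta=\|W-\Pi\|<1$. Suppose that $\|z(k)\|\le L$ for all $k$. Let $\nu>0$ be any constant satisfying (6), such as that of Lemma 2. For any $\delta>0$ for which the square root is real, put*

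$$\rho=\sqrt{1+\delta^2-2h\nu},\qquad \gamma=\frac{h^2L\alpha n^{3/2}M^2}{\delta(1-\beta)}+hL,$$

*so that $\rho<1$ exactly when $\delta^2<2h\nu$. Then, for all $k$ and $i$,*

$$d_{k+1}\le\rho\,d_k+\gamma, \tag{7}$$

$$\|x_i(k)-x^*\|\le\alpha\|A\|\,d_k+\frac{\alpha nhLM}{1-\beta}. \tag{8}$$

*Proof:* *Step 1: Bounding the disagreement.*

Summing (4b) over $i$ shows that $\sum_iv_i(k)$ changes by $-hA^Tz(k)$ at step $k$. Hence $\sum_iv_i(k)=A^Ty(k)$.

Let $V(k)$ and $G(k)$ be the matrices with rows $v_i(k)^T$ and $z_i(k)^TA_i$. Then $V(k+1)=W(V(k)-hG(k))$ and $\|G(k)\|_F\le LM$. The matrix $E(k)=(I-\Pi)V(k)$ has rows $(v_i(k)-\frac1nA^Ty(k))^T$. Double stochasticity gives $(I-\Pi)W=W-\Pi=(W-\Pi)(I-\Pi)$, so

$$\|E(k+1)\|_F=\|(W-\Pi)(E(k)-hG(k))\|_F\le\beta\big(\|E(k)\|_F+hLM\big).$$

Since $E(0)=0$, induction yields $\|E(k)\|_F\le\beta hLM/(1-\beta)$. As Shrink is $1$-Lipschitz,

$$\Big(\sum_i\|x_i(k)-\hat x(y(k))\|^2\Big)^{1/2}\le\alpha n\|E(k)\|_F\le\varepsilon,\qquad\text{where }\ \varepsilon=\frac{\beta\alpha nhLM}{1-\beta}. \tag{9}$$

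*Step 2: Bounding the dual error.*

Block $i$ of $z(k)-\nabla f(y(k))$ is $A_i(x_i(k)-\hat x(y(k)))$, so (9) gives $\|z(k)-\nabla f(y(k))\|\le M\varepsilon$. With $e=y(k)-\mathrm{Proj}_*(y(k))$, inequality (6) then gives $z(k)^Te\ge\nu d_k^2-M\varepsilon d_k$. Therefore

$$\begin{aligned}d_{k+1}^2\le\|e-hz(k)\|^2&\le(1-2h\nu)d_k^2+2hM\varepsilon d_k+(hL)^2\\&\le\rho^2d_k^2+(hM\varepsilon/\delta)^2+(hL)^2,\end{aligned} \tag{10}$$

where we used $2hM\varepsilon d_k\le\delta^2d_k^2+(hM\varepsilon/\delta)^2$. Taking square roots, $d_{k+1}\le\rho d_k+hM\varepsilon/\delta+hL$. This implies (7), because $\beta n\le n^{3/2}$.

*Step 3: Bounding the primal error.*

The map $\hat x$ is $\alpha\|A\|$-Lipschitz and sends $\mathrm{Proj}_*(y(k))$ to $x^*$. By (9),

$$\|x_i(k)-x^*\|\le\|\hat x(y(k))-x^*\|+\|x_i(k)-\hat x(y(k))\|\le\alpha\|A\|d_k+\varepsilon,$$

which implies (8). ∎

**Remark** The shorter argument loses nothing in the constants. The value of $\nu$ in Lemma 2 is the explicit one of [4], where $\sigma^2$ is written $\lambda_A$. It is attained when $p=q=1$, $A=1$, $b>0$, and $y=-1$. The proof also replaces $n^{3/2}$ by $\beta n$ in $\gamma$, and it gains a factor $\beta$ in the last term of (8).

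To estimate the size of the limiting neighborhood, it is better to iterate (10) than (7). For $h\nu\le1$ and $\delta^2=h\nu$, (10) gives

$$d_k^2\le(1-h\nu)^kd_0^2+\frac{M^2\varepsilon^2}{\nu^2}+\frac{hL^2}{\nu}.$$

If the same $L$ is valid for all small $h$, the limiting radius is thus $O(\sqrt h)$. Iterating (7) gives only the radius $\gamma/(1-\rho)$, which is at least $L/\nu$.
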